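# A NONMONOTONE FILTER QP-FREE METHOD: COUNTEREXAMPLES AND A SHORT CONVERGENCE PROOF FOR A CORRECTED ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Ren state that every accumulation point of their nonmonotone filter QP-free method is a KKT pair. We show that this theorem is false, already for a convex problem with one variable and one linear constraint. We also show that a change of the acceptance test alone cannot restore it. We then correct the linear systems and the acceptance test, and give a short proof that every accumulation point of the corrected method is a KKT pair. The assumptions are those of Su and Ren, with their bounded set taken to be closed: iterates in a compact set, independent working-set gradients on that set, and bounded symmetric Hessian estimates that are uniformly positive definite on the null space of these gradients. No penalty function, restoration phase, feasible starting point or strict complementarity is needed.

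2010 *Mathematics Subject Classification:* 90C30; 65K05

*Keywords:* inequality constrained optimization, QP-free method, working set, nonmonotone filter, global convergence, counterexample

## 1. Introduction

We study the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},\tag{1.1}$$

where $f,g_i\colon R^n\to R$ are of class $C^2$.

QP-free methods compute their steps from a few linear systems that share one matrix. Herskovits [6] and Panier, Tits and Herskovits [9] first compute a descent direction and then bend it into the feasible region. Zhou, He and Wang [13] use symmetric systems restricted to a working set, which is determined from the previous multiplier. Working sets defined through a KKT residual go back to Facchinei, Fischer and Kanzow [1].

Fletcher and Leyffer [2] introduced filters in order to accept steps without a penalty function. Convergence proofs for filter methods, such as that of Wächter and Biegler [11], usually involve a switching condition and a restoration phase. Funnel methods [4, 7] replace the filter by a decreasing bound on the constraint violation. Recently, Li and Milz [8] analysed a feasible-direction method with infeasible starts, which uses convex subproblems and a separate feasibility step.

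Building on Wang et al. [12], Su and Ren [10] proposed a QP-free method with a nonmonotone filter and no restoration phase. Their main result [10, Theorem 1] asserts that, under Assumptions 1–4 of Section 3, every accumulation point of an infinite sequence $\{(x^k,\lambda^k)\}$ generated by the method is a KKT pair.

Our aim was a simpler proof of that theorem. **The theorem is false as stated, so no such proof exists.** We prove the following instead.

1. Under Assumptions 1–4, the method of [10] can cycle among non-KKT points, with exact Hessians or with damped BFGS updates. On another problem, its directions keep the iterates away from all KKT points, whichever trial points are accepted (Theorem 2).
2. Under the same assumptions, with the bounded set taken to be closed, the whole conclusion holds for a corrected algorithm (Theorem 1). This algorithm keeps the working set, the order of the trial points and the two or three systems per iteration. It changes the matrix, the second right-hand side, and the stopping and acceptance tests.

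The proof is short because the corrected direction has step sizes bounded away from zero. Its ingredients are known. The bending term scaled by the multipliers follows [6], the symmetric reduced systems are of the kind used in [13], and the bound on the violation is a simple funnel [4]. The final induction is that of Grippo, Lampariello and Lucidi [5]. All arguments are given in full, and no lemma of [10] is used.

Section 2 states both algorithms. Section 3 proves convergence of the corrected one, and Section 4 gives the counterexamples to the original one.

## 2. The algorithms

Let $g=(g_1,\dots,g_m)^T$ and $L(x,\lambda)=f(x)+\lambda^Tg(x)$. With the minimum taken componentwise, put

$$\Phi(x,\lambda)=\begin{pmatrix}\nabla_xL(x,\lambda)\\ \min\{-g(x),\lambda\}\end{pmatrix},\qquad \varphi(x,\lambda)=\sqrt{\|\Phi(x,\lambda)\|},\qquad h(x)=\sum_{i\in I}\max\{g_i(x),0\}.$$

The KKT pairs of (1.1) are the zeros of the continuous map $\Phi$. We write $f_k=f(x^k)$ and $h_k=h(x^k)$.

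Both algorithms use the working set

$$W_k=\{i\in I\mid g_i(x^k)\ge-\delta_k\},\qquad \delta_k=\varepsilon_k\min\{\varphi(x^k,\lambda^{k-1,0}),\varphi_{\max}\},$$

where $\varepsilon_1,\chi_1,\varphi_{\max}>0$ are given and

$$(\varepsilon_{k+1},\chi_{k+1})=\begin{cases}(\varepsilon_k/2,\,2\chi_k),&\|\lambda^{k,0}\|_\infty>\chi_k,\\(\varepsilon_k,\chi_k),&\text{otherwise.}\end{cases}\tag{2.1}$$

Let $A_k$ be the matrix with columns $\nabla g_i(x^k)$, $i\in W_k$, and let $H_k$ be a symmetric estimate of the Hessian of $L$. Multipliers computed on $W_k$ are extended by zero to $I$. If $W_k=\varnothing$, the corresponding blocks below are absent.

We first recall the method of [10]. Let $\overline W_k=\{i\in W_k\mid\lambda_i^{k-1,0}\ge\delta_k\}$. Put $\theta_k=\nu\min_{i\in\overline W_k}\lambda_i^{k-1,0}$ if $\overline W_k\ne\varnothing$ and $\delta_k>0$, and $\theta_k=\theta$ otherwise. For $i\in W_k$ put $\mu_i^k=\theta_k+\max\{\lambda_i^{k-1,0},0\}$, and let

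$$V_k=\begin{pmatrix}H_k&A_k\\ \operatorname{diag}(\mu^k)A_k^T&\operatorname{diag}(g_{W_k}(x^k))\end{pmatrix}.$$

**Algorithm 1** (Su and Ren [10]).

*Step 1.* Choose $x^1$, $\lambda^{0,0}>0$, $t,\gamma,\nu\in(0,1)$, $\rho\in[0,1]$, $\omega\in(2,3)$, $\theta>0$ and $h_{\max}>\max\{1,h_1\}$. Start the filter with the pair $(h_{\max},-\infty)$. Set $H_1=\nabla^2_{xx}L(x^1,\lambda^{0,0})$ and $k=1$.

*Step 2.* Solve

$$V_k\begin{pmatrix}d^{k,0}\\ \lambda^{k,0}\end{pmatrix}=-\begin{pmatrix}\nabla f(x^k)\\0\end{pmatrix},\qquad V_k\begin{pmatrix}d^{k,1}\\ \lambda^{k,1}\end{pmatrix}=-\begin{pmatrix}\nabla f(x^k)\\(1-\rho)\|d^{k,0}\|^\omega\mu^k+\rho\theta_kv^k\end{pmatrix}.\tag{2.2}$$

Here $v_i^k=\min\{-g_i(x^k),\lambda_i^{k,0}\}$ if $\lambda_i^{k,0}<0$, and $v_i^k=-g_i(x^k)$ otherwise. Stop if $\nabla f(x^k)^Td^{k,1}=0$ and $h_k=0$.

*Step 3.* Let $x^{k+1}$ be the first of the points

$$x^k+d^{k,1},\quad x^k+d^{k,1}+d^{k,2},\quad x^k+td^{k,1},\quad x^k+t^2d^{k,1},\ \dots\tag{2.3}$$

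that the filter accepts. The correction $d^{k,2}$ is computed, when needed, from

$$V_k\begin{pmatrix}d^{k,2}\\ \lambda^{k,2}\end{pmatrix}=-\begin{pmatrix}0\\ g_{W_k}(x^k+d^{k,1})\end{pmatrix},\tag{2.4}$$

and is replaced by $0$ if $\|d^{k,2}\|>\|d^{k,1}\|$.

*Step 4.* Add $x^{k+1}$ to the filter, apply (2.1), choose $H_{k+1}$, increase $k$ by one and return to Step 2.

The filter of [10] accepts $y$ when

$$h(y)\le(1-\gamma)\hat h\quad\text{or}\quad f(y)\le\hat f-\gamma h(y).\tag{2.5}$$

In [10, Definition 5], this is required for every stored pair $(\hat h,\hat f)$. In the nonmonotone version [10, Definition 6], $\hat h$ and $\hat f$ are maxima of earlier values. In both versions $\hat h\ge0$, so *every feasible trial point is accepted, whatever its objective value*.

We now describe the corrected method. Fix an integer $M\ge0$, and let $\bar f_k$ and $\bar h_k$ be the maxima of $f_j$ and $h_j$ over $\max\{1,k-M\}\le j\le k$. The algorithm also maintains a bound $u_k$ on the violation and an optimality measure $\Delta_k$.

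**Definition 1.** A trial point $y$ with step size $\alpha$ is *acceptable* at iteration $k$ if

$$h(y)\le(1-\gamma\alpha)u_k\tag{2.6}$$

and

$$h(y)\le\bar h_k-\gamma\alpha^2\Delta_k\quad\text{or}\quad f(y)\le\bar f_k-\gamma\alpha^2\Delta_k.\tag{2.7}$$

Let $e=(1,\dots,1)^T$ and

$$K_k=\begin{pmatrix}H_k&A_k\\A_k^T&0\end{pmatrix}.$$

**Algorithm 2.**

*Step 1.* Choose $x^1\in R^n$, $\lambda^{0,0}\in R^m$, $t,\gamma,\rho\in(0,1)$, $u_1\ge h_1$ and $H_1$. Set $k=1$.

*Step 2.* Solve

$$K_k\begin{pmatrix}d^{k,0}\\ \lambda^{k,0}\end{pmatrix}=\begin{pmatrix}-\nabla f(x^k)\\0\end{pmatrix}.\tag{2.8}$$

Put $r_i^k=\min\{-g_i(x^k),\lambda_i^{k,0}\}$ for $i\in W_k$, and

$$\Delta_k=(d^{k,0})^TH_kd^{k,0}+\|r^k\|^2,\qquad b_k=\frac{\rho\Delta_k}{1+\|\lambda^{k,0}\|_1}.$$

Stop if $\Delta_k=0$.

*Step 3.* Solve

$$K_k\begin{pmatrix}d^{k,1}\\ \lambda^{k,1}\end{pmatrix}=\begin{pmatrix}-\nabla f(x^k)\\r^k-b_ke\end{pmatrix}.\tag{2.9}$$

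*Step 4.* Give the points (2.3) the step sizes $1,1,t,t^2,\dots$, where $d^{k,2}$ is defined as in Algorithm 1 with $K_k$ in place of $V_k$. Let $x^{k+1}$ be the first point that is acceptable according to Definition 1, and let $\alpha_k$ be its step size.

*Step 5.* Set $u_{k+1}=(1-\gamma\alpha_k)u_k$, apply (2.1), choose $H_{k+1}$, increase $k$ by one and return to Step 2.

**Remark 1.** The test (2.7), like (2.5), asks for nonmonotone progress in either $h$ or $f$. Its margin, however, stays positive at a feasible point that is not a KKT point. The bound $u_k$ is a shrinking version of $h_{\max}$.

## 3. Global convergence

The following assumptions refer to a run of the algorithm under discussion.

**Assumption 1.** The iterates $x^k$ lie in a compact set $\Omega\subset R^n$.

**Assumption 2.** The functions $f$ and $g_i$, $i\in I$, are of class $C^2$ on $R^n$.

**Assumption 3.** For every $k$ and every $x\in\Omega$, the gradients $\nabla g_i(x)$, $i\in W_k$, are linearly independent.

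**Assumption 4.** There are $\beta_1,\beta_2>0$ such that, for every $k$, we have $\|H_k\|\le\beta_2$ and $d^TH_kd\ge\beta_1\|d\|^2$ whenever $A_k^Td=0$.

**Remark 2.** These differ from the assumptions printed in [10] in two places. First, $\Omega$ is only called bounded there. We take it to be closed, as the proof of [10, Lemma 1] does when it applies Assumption 3 at a limit of iterates. Second, the lower bound in Assumption 4 is written there for

$$\widehat H_k=H_k-\sum_{i\in W_k,\ g_i(x^k)\ne0}\frac{\mu_i^k}{g_i(x^k)}\nabla g_i(x^k)\nabla g_i(x^k)^T.$$

This is the same condition, since $d^T\widehat H_kd=d^TH_kd$ when $A_k^Td=0$.

In the rest of this section we consider Algorithm 2 under Assumptions 1–4. The letters $c$ and $C$ denote positive constants, independent of $k$ and of the step size, which may change from line to line.

**Lemma 1.** *The matrices $K_k$ are invertible and $\|K_k^{-1}\|\le C$. The quantities $d^{k,0}$, $\lambda^{k,0}$ and $\Delta_k$ are bounded, and $\varepsilon_k\ge c$.*

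*Proof.* There are finitely many working sets. By Assumptions 1–3, there is therefore $\sigma>0$ with $\|A_k\lambda\|\ge\sigma\|\lambda\|$ for all $k$ and $\lambda$. Suppose that $H_kd+A_k\lambda=p$ and $A_k^Td=w$. Write $d=d'+d''$, with $d'$ in the range of $A_k$ and $A_k^Td''=0$. Then

$$\sigma\|d'\|\le\|w\|,\qquad \beta_1\|d''\|\le\|p\|+\beta_2\|d'\|,\qquad \sigma\|\lambda\|\le\|p\|+\beta_2\|d\|.$$

The middle inequality follows by taking the inner product of the first equation with $d''$. These inequalities give the first assertion.

The boundedness of $d^{k,0}$, $\lambda^{k,0}$ and $\Delta_k$ now follows from (2.8). Since $\lambda^{k,0}$ is bounded, the first case of (2.1) occurs only finitely often. □

**Lemma 2.** *At every iteration, $\Delta_k\ge0$ and*

$$\|\Phi(x^k,\lambda^{k,0})\|+\|d^{k,1}\|+\|\lambda^{k,1}-\lambda^{k,0}\|\le C\sqrt{\Delta_k},\tag{3.1}$$

$$\nabla f(x^k)^Td^{k,1}\le-(1-\rho)\Delta_k+Ch_k,\tag{3.2}$$

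$$\sqrt{\Delta_k}\le C\delta_k.\tag{3.3}$$

*Here $d^{k,1}$ and $\lambda^{k,1}$ are defined by (2.9) also when $\Delta_k=0$.*

*Proof.* We drop the index $k$ and evaluate all functions at $x^k$.

Since $A^Td^0=0$, we have $\Delta\ge\beta_1\|d^0\|^2+\|r\|^2$. For $i\notin W$ we have $g_i<0$ and $\lambda_i^0=0$. Hence $\Phi(x,\lambda^0)$ consists of $-Hd^0$, $r$ and zeros. Moreover,

$$K\begin{pmatrix}d^1-d^0\\ \lambda^1-\lambda^0\end{pmatrix}=\begin{pmatrix}0\\r-be\end{pmatrix},\qquad 0\le b\le\Delta\le C\sqrt\Delta.\tag{3.4}$$

With Lemma 1, this proves (3.1).

The first row of (3.4) gives $(d^0)^THd^1=(d^0)^THd^0$. Since $\nabla f=-Hd^0-A\lambda^0_W$ and $A^Td^1=r-be$, we obtain

$$\nabla f^Td^1=-\Delta+b\sum_{i\in W}\lambda_i^0+\sum_{i\in W}r_i(r_i-\lambda_i^0).$$

The middle term is at most $\rho\Delta$. A term of the last sum vanishes unless $r_i=-g_i<\lambda_i^0$. In that case it equals $g_i(g_i+\lambda_i^0)$ with $0<g_i+\lambda_i^0\le C$, so it is at most $C\max\{g_i,0\}$. This proves (3.2).

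For (3.3), put $\lambda'=\lambda^{k-1,0}$ and $\varphi=\varphi(x^k,\lambda')$. If $\varphi\ge\min\{\varepsilon,\varphi_{\max}\}$, then $\delta\ge c$ by Lemma 1, and (3.3) holds because $\Delta$ is bounded. Otherwise $\delta=\varepsilon\varphi\ge\varphi^2=\|\Phi(x,\lambda')\|$. For $i\notin W$ we then have

$$-g_i>\delta\ge|\min\{-g_i,\lambda_i'\}|,$$

so $|\lambda_i'|\le\delta$. Hence $\|\nabla f+A\lambda'_W\|\le C\delta$. Applying Lemma 1 to

$$K\begin{pmatrix}d^0\\ \lambda^0_W-\lambda'_W\end{pmatrix}=-\begin{pmatrix}\nabla f+A\lambda'_W\\0\end{pmatrix}$$

gives $\|d^0\|+\|\lambda^0_W-\lambda'_W\|\le C\delta$. Finally, for $i\in W$,

$$|r_i|\le|\min\{-g_i,\lambda_i'\}|+|\lambda_i^0-\lambda_i'|\le C\delta.$$

This proves (3.3). □

**Lemma 3.** *Step 4 always terminates, $h_k\le u_k$ for all $k$, and there is $\alpha_*>0$ with $\alpha_k\ge\alpha_*$ for all $k$.*

*Proof.* The inequality $h_k\le u_k$ holds for $k=1$, and by (2.6) it holds at every later iterate.

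Let $y=x^k+\alpha d^{k,1}$ with $0<\alpha\le1$. All iterates and trial points lie in one ball, on which the first and second derivatives of $f$ and $g_i$ are bounded. For $i\in W_k$, equation (2.9) gives $\nabla g_i(x^k)^Td^{k,1}\le-g_i(x^k)-b_k$, and $b_k\ge c\Delta_k$ by Lemma 1. Taylor's formula and Lemma 2 therefore yield

$$\begin{aligned}g_i(y)&\le(1-\alpha)g_i(x^k)-c\alpha\Delta_k+C\alpha^2\Delta_k,&&i\in W_k,\\ g_i(y)&\le-\delta_k+C\alpha\delta_k,&&i\notin W_k,\\ f(y)&\le f_k-(1-\rho)\alpha\Delta_k+C\alpha h_k+C\alpha^2\Delta_k.\end{aligned}$$

Fix these constants $c$ and $C$, and suppose that

$$\alpha\le\bar\alpha:=\min\Big\{1,\ \frac cC,\ \frac1C,\ \frac{1-\rho}{2C+1}\Big\}.$$

The first two estimates give $h(y)\le(1-\alpha)h_k$, which implies (2.6). If $h_k\ge\alpha\Delta_k$, it also implies $h(y)\le h_k-\alpha^2\Delta_k$. If $h_k<\alpha\Delta_k$, the third estimate gives $f(y)\le f_k-\alpha^2\Delta_k$. In both cases (2.7) holds. Thus Step 4 ends with $\alpha_k\ge t\bar\alpha$. □

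**Theorem 1.** *Let Assumptions 1–4 hold for Algorithm 2. If the algorithm stops at iteration $k$, then $(x^k,\lambda^{k,0})$ is a KKT pair of (1.1). Otherwise the sequence $\{(x^k,\lambda^{k,0})\}$ is bounded,*

$$\Phi(x^k,\lambda^{k,0})\to0\qquad\text{and}\qquad\lambda^{k,1}-\lambda^{k,0}\to0.$$

*In particular, every accumulation point of $\{(x^k,\lambda^{k,0})\}$ or of $\{(x^k,\lambda^{k,1})\}$ is a KKT pair of (1.1).*

*Proof.* By Lemma 1 and (3.1), it suffices to show that $\Delta_k\to0$ when the run is infinite.

Put $q=1-\gamma\alpha_*\in(0,1)$. Lemma 3 gives $h_k\le u_1q^{k-1}$, so $\bar h_k\le Cq^k$. Since $\|x^{k+1}-x^k\|\le2\|d^{k,1}\|$, we also have

$$|f_{k+1}-f_k|\le C\sqrt{\Delta_k}.\tag{3.5}$$

If $x^{k+1}$ satisfies the first alternative in (2.7), then $\gamma\alpha_*^2\Delta_k\le\bar h_k\le Cq^k$, and (3.5) gives $f_{k+1}\le f_k+Cq^{k/2}$. Hence, under either alternative,

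$$f_{k+1}\le\bar f_k-\gamma\alpha_*^2\Delta_k+\eta_k,\qquad\eta_k=Cq^{k/2}.\tag{3.6}$$

It follows that $\bar f_{k+1}\le\bar f_k+\eta_k$. The bounded sequence $\bar f_k+\sum_{j\ge k}\eta_j$ is therefore nonincreasing, so $\bar f_k$ converges to some $f^*$.

For any indices $j_k\to\infty$, inequalities (3.6) and (3.5) now show that

$$f_{j_k+1}\to f^*\quad\Longrightarrow\quad\Delta_{j_k}\to0\ \text{ and }\ f_{j_k}\to f^*.\tag{3.7}$$

For $k>M$, choose $\ell(k)\in\{k+1,\dots,k+M+1\}$ with $f_{\ell(k)}=\bar f_{k+M+1}$. Then $f_{\ell(k)}\to f^*$. Apply (3.7) successively to $j_k=\ell(k)-s$ for $s=1,\dots,M+1$. This gives $\Delta_{\ell(k)-s}\to0$ for each such $s$. Since $k$ is one of the indices $\ell(k)-s$,

$$0\le\Delta_k\le\sum_{s=1}^{M+1}\Delta_{\ell(k)-s}\to0.\qquad\square$$

**Remark 3.** Theorem 1 concerns global convergence only. We make no claim about the local rate or the numerical performance of Algorithm 2.

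## 4. Counterexamples

We return to Algorithm 1. All examples have $n=m=1$, and all computations are exact. The first uses a textbook cycle of Newton's method.

**Example 1.** Take any admissible parameters, and let

$$f(x)=\sqrt{1+x^2},\qquad g(x)=x-6-\varepsilon_1\varphi_{\max},\qquad x^1=1,\qquad\Omega=[-5,5].$$

Use the exact Hessian of the Lagrangian, $H_k=f''(x^k)$.

If $x^k\in\Omega$, then $g(x^k)<-\varepsilon_1\varphi_{\max}\le-\delta_k$. Thus $W_k=\varnothing$, and (2.2) reduces to

$$\lambda^{k,0}=\lambda^{k,1}=0,\qquad d^{k,0}=d^{k,1}=-f'(x^k)/H_k.\tag{4.1}$$

At $x^k=\pm1$ we have $H_k=2^{-3/2}$ and $d^{k,1}=\mp2$. Since $f'(x^k)d^{k,1}=-\sqrt2$, the algorithm does not stop. The first trial point $-x^k$ is feasible, so (2.5) accepts it. Therefore

$$x^k=(-1)^{k-1}\quad\text{for all }k.$$

Assumptions 1–4 hold with $\beta_1=\beta_2=2^{-3/2}$. At both accumulation points $g<0$ and $f'\ne0$, so neither is a KKT point.

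The experiments in [10] use the damped BFGS update. In one variable this update sets $H_{k+1}$ equal to the secant slope

$$S_k=\frac{f'(x^{k+1})-f'(x^k)}{x^{k+1}-x^k}$$

whenever the constraint is linear and $S_k\ge0.2H_k$, with Powell's usual threshold $0.2$. The next example uses a four-cycle of the secant method. Up to an affine change of variable, its four points are those of Garijo and Jarque [3, proof of Theorem B].

**Example 2.** Keep the parameters, $g$, $x^1$ and $\Omega$ from Example 1. Put $a=2+\sqrt5$. Since $a^2=4a+1$,

$$\tau:=\frac{a+1}2=\frac{2a}{a-1}=\frac{3a+1}{a+1}\in(2,3).$$

Choose a positive, even, continuous function $p$, constant on $[a,\infty)$, such that

$$p(1)=1,\qquad p(a)=\tau,\qquad\int_0^1p=a+1,\qquad\int_1^ap=a-1.$$

Let $f''=p$ and $f(0)=f'(0)=0$. Then $f$ is strongly convex and $f'$ is odd, with $f'(1)=a+1$ and $f'(a)=2a$.

With $H_k=f''(x^k)$, the steps (4.1) produce the feasible cycle

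$$1\ \to\ -a\ \to\ -1\ \to\ a\ \to\ 1.$$

Along this cycle $H_k$ takes the values $1,\tau,1,\tau$, and $S_k$ takes the values $\tau,1,\tau,1$. Hence $S_k=H_{k+1}>0.2H_k$, and the damped BFGS update generates the same run. The algorithm never stops, and Assumptions 1–4 hold with $\beta_1=1$ and $\beta_2=\tau$. None of the four points is a KKT point.

These two examples exploit the acceptance test. The next one shows that the direction is also at fault.

**Example 3.** Let

$$f(x)=\exp(-x)-\max\{x-2,0\}^3,\qquad g=-f,\qquad\Omega=[0,2].$$

The function $f$ is of class $C^2$ and $f'<0$ everywhere. The only KKT pair is $(\hat x,1)$, where $\hat x>2$ is the zero of $f$.

Take the values used in [10, Section 4], namely $\rho=\nu=\varphi_{\max}=1/2$, $\omega=5/2$, $\varepsilon_1=5$ and $\chi_1=10$. Take also $\theta=1/2$, $\lambda^{0,0}=1$ and $H_k=\nabla_{xx}^2L(x^k,\lambda^{k-1,0})$. To allow for a possible sign misprint, we replace $v^k$ in (2.2) by $sv^k$ with $s=\pm1$. The printed method has $s=1$. Put

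$$\kappa=1-\frac s4,\qquad B=\frac34\Big(\frac23\Big)^{5/2},\qquad x^*=\ln\frac\kappa B\in(1,2),\qquad J=\big[x^*-\tfrac14,\ x^*\big),$$

and choose $x^1\in J$.

Suppose that $x=x^k\in J$, $\lambda^{k-1,0}=1$ and $\varepsilon_k=5$. Then $H_k=0$ and $\varphi(x,1)=\exp(-x/2)$, so $\delta_k>1>-g(x)$. Hence $W_k=\{1\}$, $\theta_k=1/2$, $\mu^k=3/2$ and

$$V_k=\exp(-x)\begin{pmatrix}0&1\\3/2&-1\end{pmatrix}.$$

Solving (2.2) gives

$$\lambda^{k,0}=\lambda^{k,1}=1,\qquad d^{k,0}=\frac23,\qquad d^{k,1}=\frac23\big(\kappa-B\exp x\big)=\frac{2\kappa}3\big(1-\exp(x-x^*)\big).$$

Since $2\kappa/3\le5/6$, we have $0<d^{k,1}<x^*-x\le1/4$. In particular, the algorithm does not stop. System (2.4) gives

$$d^{k,2}=\tfrac23\exp(-d^{k,1})>\tfrac12>d^{k,1},$$

so the correction is discarded. Thus every point in (2.3) lies in $J$. Also $\varepsilon_{k+1}=5$.

By induction, all iterates lie in $J$, whichever trial points are selected. No accumulation point is a KKT point, since $x^*<2<\hat x$. Assumptions 1–4 hold, and even $\widehat H_k=\frac32\exp(-x^k)\ge\frac32\exp(-2)$.

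Examples 1–3 prove the following result.

**Theorem 2.** *Theorem 1 of [10] is false. In each of the following settings there is a problem (1.1) with $n=m=1$ on which Algorithm 1 generates an infinite sequence, Assumptions 1–4 hold, and no accumulation point of $\{x^k\}$ is a KKT point:*

1. *any prescribed admissible parameters, with exact Hessians or damped BFGS updates, where $f$ can be taken strongly convex and $g$ linear;*
2. *the parameters of Example 3, with exact Hessians, either sign of $v^k$ in (2.2), and any rule for selecting $x^{k+1}$ among the points (2.3).*

**Remark 4.** The proof of [10, Lemma 8] assumes a sufficient decrease of $f$ at each accepted step, which (2.5) does not enforce. That lemma asserts that $\nabla f(x^k)^Td^{k,1}\to0$ along a subsequence. In Example 1 this quantity equals $-\sqrt2$ for all $k$.

**Remark 5.** We replaced $V_k$ by $K_k$ because Assumptions 1–4 do not make $V_k$ invertible. For $f(x)=x^2/2$, $g(x)=x$, $x^1=3/2$, $\lambda^{0,0}=1$ and $\theta=\nu=1/2$, the assumptions hold at the first iteration, but

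$$V_1=\begin{pmatrix}1&1\\3/2&3/2\end{pmatrix}.$$
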